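# Sharp Bounds for the Gram Matrix Equations of Super-parametric Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsai's likelihood procedure repeatedly solves the $m$ equations $\alpha_i(D\alpha)_i=1$, where $D$ is a Gram matrix of nonnegative vectors. We study how fast this can be done when $D$ is positive semidefinite with nonnegative entries and positive diagonal. After two preliminary sweeps, Tsai's greedy rule brings every equation within $\varepsilon$ in $O(m\log(2/\varepsilon))$ updates, whatever the entries are. This is the work of $O(\log(2/\varepsilon))$ dense matrix–vector products. Our main result shows that so few products cannot do the same job. For unit diagonal and $K\le c\log m/\log\log m$, the best worst-case uniform error of a deterministic procedure using $K$ products has exact order $(\log m)/K^2$. Hence a fixed accuracy takes $\Theta(\sqrt{\log m})$ products. The lower bound also holds for randomized local procedures. In the same range, the worst-case error of the usual symmetric Sinkhorn iteration has exact order $(\log m)/K^{3/2}$.

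**Introduction**

Suppose that a density is fitted to $m\ge2$ observations by a combination of nonnegative windows. Tsai [1] writes each coefficient as a product of two amplitudes and maximizes the likelihood over one set of amplitudes. Each maximization reduces to the equations

$$r_i(\alpha):=\alpha_i\sum_{l=1}^m D_{il}\alpha_l=1,\qquad \alpha_i>0,\quad i=1,\dots,m. \tag{1}$$

Up to a constant factor, $D_{il}=\mathbf b_i\cdot\mathbf b_l$, where $\mathbf b_i$ lists the weighted window values at observation $i$. By a *Gram matrix* we always mean such a matrix, built from nonzero nonnegative vectors. A symmetric matrix is *admissible* if it is positive semidefinite with nonnegative entries and positive diagonal. Our upper bounds hold for admissible matrices, and all our examples are Gram matrices.

Let

$$E(\alpha)=\sum_i|r_i-1|,\qquad \operatorname{err}(\alpha)=\max_i|\log r_i|,\qquad L=\log m. \tag{2}$$

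In [1] the worst equation is solved at each step, and it is proved, without a rate, that $E\to0$. We ask how far this can be improved. Theorem 1 gives the exact order of the number of updates. Since these updates are sequential, one may hope to replace each $m$ of them by a few simultaneous updates. Theorem 2 shows that this is impossible for the uniform error and gives the rate that is possible. Theorem 3 shows that the standard simultaneous iteration does not attain that rate.

Equations (1) are a symmetric matrix scaling problem [2]. Tsai's rule is a symmetric counterpart of the later Greenkhorn algorithm, whose bound in [3] is polynomial in the inverse accuracy and depends on the entries. Second-order scaling methods [4] carry logarithmic factors in the size. The symmetric Sinkhorn iteration is studied in [5], and its rapid convergence on positive definite kernels is reported in [6]. The closest uniform bounds known to us come from the theory of nonexpansive maps. They are $O(L/\sqrt K)$ for that iteration [7] and $O(L/K)$ for Halpern's iteration [8]. We gain a factor $K$ in both and show that the new orders are exact.

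The letters $c,C$ denote positive absolute constants which may change from line to line. Functions of vectors are taken entrywise.

**The scaled matrix**

For positive $\rho_i$, the function $\frac12\alpha^tD\alpha-\sum\rho_i\log\alpha_i$ is strictly convex and has compact sublevel sets in the open orthant. Hence $r(\alpha)=\rho$ has exactly one solution. It depends continuously on $\rho$, by the implicit function theorem.

Let $\alpha^*$ solve (1). Let

$$P_{il}=\alpha_i^*D_{il}\alpha_l^*,\qquad x=\alpha/\alpha^*,\qquad u=\log x .$$

Then $P$ is symmetric and stochastic, $0\preceq P\preceq I$, and $r_i=x_i(Px)_i$. Let $\phi(t)=t-1-\log t$ and

$$\Phi=\tfrac12x^tPx-\sum_i\log x_i-\tfrac m2 .$$

An *update of $i$* solves equation $i$ for $\alpha_i>0$, keeping the other variables fixed. It minimizes $\Phi$ over $x_i$.

**Lemma 1.** We have $0\le\Phi\le\sum_i\phi(r_i)$. An update of $i$ lowers $\Phi$ by at least $\phi(r_i)/2$.

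**Proof.** Let $q=\frac12(x-\mathbf 1)^tP(x-\mathbf 1)\ge0$. Since $\sum(Px)_i=\sum x_i$, expansion gives

$$\Phi=q+\sum_i\phi(x_i),\qquad \sum_i\phi(r_i)=\Phi+q+\sum_i\phi((Px)_i).$$

Since $t-1\le(t^2-1)/2$, multiplying $x_i$ by $t$ changes $\Phi$ by at most $r_i(t^2-1)/2-\log t$. Take $t=r_i^{-1/2}$. ∎

**Solving the equations one by one**

The procedure of [1] starts from $\alpha_i=(m\bar D)^{-1/2}$, where $\bar D$ is the largest entry of $D$. It makes *greedy updates*, that is, updates of an index with largest $|r_i-1|$. Each costs $O(m)$ operations. A *sweep* updates $1,\dots,m$ in turn.

**Theorem 1.** Let $D$ be admissible and $0<\delta,\varepsilon\le1$.

(i) From Tsai's starting point, greedy updates reach $E\le\delta$ within $Cm\log(2m/\delta)$ steps.

(ii) From any positive starting point, two sweeps followed by greedy updates reach $\operatorname{err}\le\varepsilon$ within $Cm\log(2/\varepsilon)$ updates.

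(iii) For each $m\ge4$ there is a Gram matrix on which every sequence of $t$ updates from Tsai's starting point leaves $E\ge cm\,4^{-t/\lfloor m/2\rfloor}$.

**Remark 1.** *By (iii), the orders in (i) and (ii) are exact for small $\delta/m$ and small $\varepsilon$, however the equations are selected. The first paragraph below is the usual analysis of greedy coordinate descent [9], applied through Lemma 1.*

**Proof.** Let $\eta=\max|r_i-1|$. If $\eta>1/2$, a greedy update lowers $\Phi$ by at least $\phi(3/2)/2>1/25$. On $[1/2,3/2]$ we have $(t-1)^2/3\le\phi(t)\le(t-1)^2$. So if $\eta\le1/2$, then $\Phi\le m\eta^2$ and the decrease is at least $\eta^2/6\ge\Phi/(6m)$. Starting from a value $\Phi_0$, we therefore reach $\Phi\le m\varepsilon^2$ within

$$C\big(\Phi_0+m\log(2/\varepsilon)\big) \tag{3}$$

updates. While $\eta>\varepsilon/2$, each update lowers $\Phi$ by at least $c\varepsilon^2$. Hence (3) also bounds the time needed to reach $\eta\le\varepsilon/2$, which implies $\operatorname{err}\le\varepsilon$ and $E\le m\varepsilon$. It remains to control the start.

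Consider a term $x_iP_{il}x_l$ in which at least one index has been updated, and charge it to the index updated last. That index had $r=1$ just after its latest update. So each index is charged at most $2$, and these terms sum to at most $2m$.

For (ii), let $x',x''$ be the results of the two sweeps. Both satisfy $x^tPx\le2m$, and so $\sum x_i=\mathbf 1^tPx\le\sqrt2\,m$. Also $1/x_i''\le(P(x'+x''))_i$, which gives $\sum1/x_i''\le2\sqrt2\,m$. By Jensen's inequality $\Phi(x'')\le2m$, and (3) applies.

For (i), all $r_i\le1$ initially, so $x^tPx\le3m$ at all times. Let

$$\Psi=\tfrac12x^tPx-\sum_{i\text{ already updated}}\log x_i .$$

Initially $\Psi\le m/2$. At all times $\Psi\ge-m/2$, because $\frac12x^tPx\ge\sum x_i-m/2$. The first update of $i$ raises the quadratic part by at most $1$, and afterwards $1/x_i=(Px)_i\le\sqrt{3m}$. So it raises $\Psi$ by at most $C\log(2m)$. Any later update of $i$ made while $\eta>1/2$ lowers $\Psi$ by at least $1/25$. Within $Cm\log(2m)$ updates we thus reach $\eta\le1/2$, where $\Phi\le m/4$. Apply (3) with $\varepsilon=\delta/m$.

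For (iii), take $\lfloor m/2\rfloor$ diagonal blocks equal to the $2\times2$ matrix of ones, and one block $(1)$ if $m$ is odd. In a $2\times2$ block both variables start in $(0,1/2]$, at distance at least $1/5$ from the solution $1/\sqrt2$. An update sets one variable to $(\sqrt{s^2+4}-s)/2$, where $s$ is the other. This map preserves $[0,1]$, and its derivative there has modulus at least $1/4$. After $j$ updates in the block, both variables are therefore at distance at least $4^{-j}/5$ from $1/\sqrt2$. Since $\alpha_1=r_1/\sqrt{r_1+r_2}$ is Lipschitz near $r=(1,1)$, the block contributes at least $c4^{-j}$ to $E$. Sum over the blocks and use convexity. ∎

**The simultaneous procedures**

For a positive diagonal matrix $\Lambda$, replacing $(D,\alpha)$ by $(\Lambda D\Lambda,\Lambda^{-1}\alpha)$ leaves $r$ unchanged. We may therefore assume $D_{ii}=1$, which amounts to giving the diagonal to the procedure for free.

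A *$K$-product procedure* is deterministic. It chooses $K$ arbitrary real vectors $q$, one after another, receives $Dq$ for each, and outputs $\alpha>0$. Its other computations are unrestricted.

A *$K$-local procedure* computes each $\alpha_i$ from shared random numbers and the rows of $D$ within distance $K$ of $i$. Distance is measured in the graph of nonzero entries.

The following procedure belongs to both classes.

**Step (A).** *Set $\alpha=\mathbf 1$ and $J=\lfloor K/3\rfloor$.*

**Step (B).** *Repeat $2J$ times the symmetric Sinkhorn step*

$$\alpha\leftarrow\sqrt{\alpha/(D\alpha)} . \tag{4}$$

*Call the result $\beta$.*

**Step (C).** *For $j=1,\dots,J$, set $\alpha\leftarrow\beta^{2/(j+2)}(D\alpha)^{-j/(j+2)}$.*

**Theorem 2.** (i) For every admissible $D$ with unit diagonal and every $K\ge1$, steps (A), (B) and (C) give

$$\operatorname{err}\le C\,\frac{L}{K^2}\exp\!\big(-cKm^{-C/K}\big).$$

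(ii) Let $1\le K\le c\sqrt m$. For every $K$-product procedure there is an $m\times m$ Gram matrix with unit diagonal on which

$$\operatorname{err}\ge c\,\frac{L}{K^2}\exp\!\big(-CKm^{-c/K}\big).$$

For every $K$-local procedure there is such a matrix on which this inequality holds with probability at least $1/2$.

**Remark 2.** *For $K\le cL/\log(2+L)$ both exponential factors are of constant order, so the optimal error is $\Theta(L/K^2)$. In particular, for large $m$ and $(\log L)^2/L\le\varepsilon\le1$, accuracy $\varepsilon$ takes $\Theta(\sqrt{L/\varepsilon})$ products.*

Lemmas 2, 3 and 4 lead to part (i). Lemma 5 leads to part (ii).

**The constructive proof of the upper bound**

Let $T(u)=-\log(Pe^u)$. This map fixes $0$ and is nonexpansive in the maximum norm. We have $\operatorname{err}=\|u-T(u)\|_\infty$, and step (4) reads

$$u'=\tfrac12\big(u+T(u)\big). \tag{5}$$

Thus $\|u\|_\infty$ never increases under (5). Since $1=(P\mathbf 1)_i^2\le mP_{ii}$ and $P_{ii}=(\alpha_i^*)^2\le1$, step (A) gives $\|u\|_\infty\le L$.

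Semidefiniteness enters through the next lemma.

**Lemma 2.** Let $S$ be a set of indices. Suppose that some $w$, positive on $S$, satisfies $\sum_{l\in S}P_{il}w_l\le\gamma w_i$ for all $i\in S$. Then $\sum_{i\in S}(Pg)_i^2\le\gamma\|g\|_2^2$ for every $g$.

**Proof.** The nonnegative symmetric submatrix $P_{SS}$ has spectral radius at most $\gamma$. From $0\preceq P\preceq I$ we get $(P^2)_{SS}\preceq P_{SS}\preceq\gamma I$. So the matrix formed by the rows of $P$ in $S$ has norm at most $\sqrt\gamma$. ∎

**Lemma 3.** Let $\|u\|_\infty\le R$ with $1\le R\le L$. After $\lceil20L/R\rceil$ steps (5), we have $\|u\|_\infty\le\frac{39}{40}R$.

**Proof.** Let $p=10L/R$ and $y=1/(Px)$, so that $x'=\sqrt{xy}$. Let

$$f=(e^{-R}x)^p,\qquad g=(e^{-R}/x)^p .$$

Jensen's inequality gives $f'^2\le f\cdot Pg$ and $g'^2\le g\cdot Pf$ entrywise.

Let $S=\{i:x_i\ge e^{R/2},\ y_i\ge e^{R/2}\}$. Outside $S$ we have $f_i'^2\le e^{-pR/2}=m^{-5}$. For $i\in S$,

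$$e^{R/2}\sum_{l\in S}P_{il}\le(Px)_i\le e^{-R/2}.$$

So Lemma 2 applies with $\gamma=e^{-R}$, and

$$\|f'\|_2^2\le e^{-R/2}\|f\|_2\|g\|_2+m^{-4},\qquad \|g'\|_2^2\le\|f\|_2\|g\|_2 .$$

Let $Z=e^{R/4}\|f\|_2^2+e^{-R/4}\|g\|_2^2$. Since $Z\ge2\|f\|_2\|g\|_2$ and $R\le L$, we get

$$Z'\le e^{-R/4}Z+m^{-15/4}.$$

Initially $Z\le2m^{5/4}$. After the stated number of steps, $Z\le7m^{-15/4}$. Then all $f_i^2$ and $g_i^2$ are at most $7m^{-7/2}\le m^{-1/2}$. This means $|u_i|\le R-L/(4p)=\frac{39}{40}R$. ∎

**Lemma 4.** Let $\|u\|_\infty\le R$, $R\ge1$ and $p=e^{30R}$. Then step (5) gives $\|u'\|_p^p\le p^{-1/32}\|u\|_p^p$.

**Proof.** We have $T(u)=-Qu$, where

$$Q_{il}=\int_0^1\frac{P_{il}e^{tu_l}}{(Pe^{tu})_i}\,dt .$$

The matrix $Q$ is stochastic. With $M=e^{2R}$, it satisfies $P/M\le Q\le MP$ entrywise. Let $v=Q|u|$, so that $\|v\|_p^p\le M\|u\|_p^p$. Let $u_\pm$ be the positive and negative parts of $u$, let $\gamma=p^{-1/2}$, and let

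$$S_\pm=\{i:\ \pm u_i>0,\ (Qu_\pm)_i\le\gamma|u_i|\},\qquad S=S_+\cup S_- .$$

Lemma 2 applies to each of $S_\pm$, with $w=|u|$ and constant $M\gamma$. Since $v^p\le M^2(P|u|^{p/2})^2$, it gives

$$\sum_{i\in S}v_i^p\le2M^3\gamma\|u\|_p^p\le p^{-1/4}\|u\|_p^p .$$

We have $2|u'|\le|u|+v$, and $(1+e^{-t})/2\le e^{-t/4}$ for $0\le t\le1$. Minkowski's inequality therefore yields

$$\sum_{i\in S}|u_i'|^p\le\Big(\frac{1+p^{-1/(4p)}}2\Big)^p\|u\|_p^p\le p^{-1/16}\|u\|_p^p .$$

Outside $S$, the entries having the sign of $u_i$ cancel at least $\gamma|u_i|$ of $u_i$ in $u_i-(Qu)_i$. Hence $2|u_i'|\le(1-2\gamma)|u_i|+v_i$ there. Since $M^{1/p}\le1+\gamma$, Minkowski's inequality gives

$$\sum_{i\notin S}|u_i'|^p\le(1-\gamma/2)^p\|u\|_p^p\le p^{-1/16}\|u\|_p^p .$$

Finally $2p^{-1/16}\le p^{-1/32}$. ∎

**Proof of Theorem 2(i).** For $K<3$ use $\operatorname{err}\le2L$. Let $J\ge1$. Applying Lemma 3 repeatedly and summing a geometric series, we find that the first $J$ steps give

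$$\|u\|_\infty\le R:=\max(1,840L/J).$$

With $p=e^{30R}$ we have $p^{J/64}\ge m$. By Lemma 4, the next $J$ steps give

$$\|u\|_\infty\le R\,(mp^{-J/32})^{1/p}\le Re^{-J/(3p)}.$$

Here $p\le Cm^{C/J}$. If $R=1$, then $p$ is constant and half of the exponent supplies a factor $CL/J$. So in both cases step (B) ends with

$$\rho:=\|u\|_\infty\le C\,\frac LJ\exp\!\big(-cJm^{-C/J}\big). \tag{6}$$

Step (C) is Halpern's iteration, and we recall the argument of [8]. Its iterates are $w_j=\frac2{j+2}w_0+\frac j{j+2}T(w_{j-1})$, and they stay in the ball of radius $\rho$. Let $d_j=\|w_{j+1}-w_j\|_\infty$. Then $6d_0\le4\rho$, and subtracting consecutive formulas gives

$$(j+2)(j+3)d_j\le(j+1)(j+2)d_{j-1}+4\rho .$$

Hence $d_j\le4\rho/(j+3)$. Also $\|w_{j+1}-T(w_j)\|_\infty\le4\rho/(j+3)$. So the final error is at most $8\rho/(J+3)$, and (6) completes the proof. ∎

**The layered example and the lower bound**

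The example is a chain of layers of decreasing size, in which each layer is governed mainly by the one before. An imbalance of size $R$ in the first layer travels along the chain, and an error $\varepsilon$ removes only about $\varepsilon$ of it per layer. To keep the matrix semidefinite we shrink the layers by a factor $e^{CR}$ each time. This leaves room for about $L/R$ layers.

Layers of geometrically changing size are familiar from distributed lower bounds [10]. Choosing hidden vectors orthogonal to the queries is Nemirovsky's method [11].

Let $k\ge1$. We use two choices of parameters:

(I) $1/\mu$ is an integer and $R=\frac18\log(1/\mu)\ge10$;

(II) $\mu=1$ and $R=10$.

Let

$$a=(1+\mu)^{-2},\quad B=e^{2R},\quad \kappa=24\mu B^2,\quad \varepsilon=\frac R{10k}(1+\kappa)^{-4k}. \tag{7}$$

Let $N$ be the least even integer with $N\ge8(k+1)B^2/\mu$. The layers $V_0,\dots,V_k$ have sizes $n_j=N\mu^{-2(k-j)}$.

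Each index has a label $s_i\in[-1,1]$. In each layer the labels sum to zero, and at most $k+1$ of them differ from $\pm1$. On $V_0$ they are fixed in advance and equal $\pm1$. Let

$$D_{il}=D_{li}=\frac{a(1+s_is_l)}{n_{j-1}},\qquad i\in V_j,\ l\in V_{j-1}. \tag{8}$$

All other off-diagonal entries vanish. A row has total weight $a$ on the preceding layer and $a\mu^2$ on the following layer, when these exist.

Outside $V_0$, choose the diagonal so that each row sums to $1$. It equals $2a\mu$, except on $V_k$ where it equals $2a\mu+a\mu^2$. On $V_0$, let $D_{ii}=1$ if $s_i=1$ and $D_{ii}=e^{2R}$ if $s_i=-1$.

This is a Gram matrix. Indeed, sum $D_{il}zz^t$ over the pairs in (8), where $z=\mu^{1/2}\mathbf e_i+\mu^{-1/2}\mathbf e_l$. The sum has the same off-diagonal entries as $D$, and its diagonal entries are at most $2a\mu$. The remainder is a nonnegative diagonal matrix.

**Lemma 5.** For this matrix, $\operatorname{err}(\alpha)\le\varepsilon$ implies $\sum_{i\in V_k}s_i\alpha_i\ne0$.

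**Proof.** First we show that

$$1/B\le\alpha_i\le B\quad\text{for all } i. \tag{9}$$

In case (II), $\varepsilon\le1$ and $D_{ii}\ge1/2$, so all $\alpha_i<3$. If $\alpha_i<1/B$, then $r_i\le4/B<e^{-1}$, which is impossible.

In case (I), let $w=|\log\alpha|$, and choose $j$ and $i\in V_j$ to maximize $w_i-2\varepsilon j$. Suppose that $j\ge1$. Row $i$ sums to $1$, so equation $i$ and Jensen's inequality give

$$e^{w_i}\le e^\varepsilon(De^w)_i\le e^{w_i}e^\varepsilon a\big(e^{-2\varepsilon}+2\mu+\mu^2e^{2\varepsilon}\big).$$

With $t=e^{\varepsilon/2}$, this says $1+\mu\le t^{-1}+\mu t^3$, or $\mu t(t^2+t+1)\ge1$. That is false, since $\mu=e^{-8R}$ and $\varepsilon\le R/10$. Hence $i\in V_0$.

If $\alpha_i\ge1$, then $\alpha_i^2\le e^\varepsilon$. If $\alpha_i<1$, the off-diagonal part of $r_i$ is at most $\mu^2e^{2\varepsilon}\le e^{-\varepsilon}/2$, so $e^{2R}\alpha_i^2\ge e^{-\varepsilon}/2$. In both cases $w_i\le R+\varepsilon/2+1$. Every $w_l$ is at most $w_i+2\varepsilon k\le2R$, which proves (9).

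Next, define the weighted averages and their imbalance

$$X_j^\pm=\frac1{n_j}\sum_{i\in V_j}(1\pm s_i)\alpha_i,\qquad h_j=\log\frac{X_j^+}{X_j^-}.$$

Put $X_{k+1}^\pm=0$ and $h_{k+1}=0$.

Let $i\in V_0$. If $s_i=-1$, then $\alpha_i\le e^{\varepsilon/2-R}$. If $s_i=1$, the off-diagonal part of $(D\alpha)_i$ is at most $\mu^2B$ in case (I) and $3/4$ in case (II). So $\alpha_i(\alpha_i+1)\ge e^{-\varepsilon}$, and $\alpha_i\ge e^{-\varepsilon}/2$. Therefore

$$h_0\ge R-\tfrac32\varepsilon-\log2\ge R/2. \tag{10}$$

Now fix $j\ge1$. Let $\lambda\le3a\mu$ be the diagonal entry on $V_j$, and let $F^\pm=a(X_{j-1}^\pm+\mu^2X_{j+1}^\pm)$. For $i\in V_j$,

$$r_i=\alpha_i(\lambda\alpha_i+F_i),\qquad F_i=\tfrac{1+s_i}2F^++\tfrac{1-s_i}2F^- .$$

Let $G(F)$ be the positive root of $G(\lambda G+F)=1$. Then $|\log\alpha_i-\log G(F_i)|\le\varepsilon$. Since $G\le1/F$, for $F\ge a/B$ we have

$$\frac1{1+\kappa}\le-\frac{d\log G}{d\log F}=\frac1{1+2\lambda G/F}\le1. \tag{11}$$

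Assume $F^+\ge F^-$; the other case is symmetric. Let $H=\log(G(F^-)/G(F^+))$. By (9) and (11), $1\le e^H\le B^2$. In each average $X_j^\pm$, the labels different from $\pm1$ carry weight at most $\theta=2(k+1)/N\le\mu/(4B^2)$. Hence

$$X_j^+\le e^\varepsilon G(F^+)\big(1+\theta(e^H-1)\big)\le e^{\varepsilon+\theta B^2H}G(F^+),\qquad X_j^-\ge e^{-\varepsilon-\theta H}G(F^-).$$

It follows that $|h_j|+2\varepsilon\ge(1-\mu/2)H\ge H/(1+\kappa)$. With (11), this gives

$$|\log(F^+/F^-)|\le(1+\kappa)^2(|h_j|+2\varepsilon).$$

Apply the mean value theorem to $(y,z)\mapsto\log(e^y+\mu^2e^z)$. It gives

$$\log(F^+/F^-)=\omega h_{j-1}+(1-\omega)h_{j+1},\qquad 0\le\frac{1-\omega}{\omega}\le\mu^2B^2\le\kappa,$$

where $\omega=1$ if $j=k$. With $z_j=\max_{l\ge j}|h_l|$, we obtain

$$z_{j-1}\le(1+\kappa)^4(z_j+2\varepsilon).$$

If $\sum_{V_k}s_i\alpha_i=0$, then $z_k=0$, and so $h_0\le2\varepsilon k(1+\kappa)^{4k}=R/5$. This contradicts (10). ∎

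**Proof of Theorem 2(ii).** Let $k=K+2$. The assumption $1\le K\le c\sqrt m$ allows us to take $m$ large.

If $k\le L/648$, use case (I) with $1/\mu=\lfloor m^{1/(8k)}\rfloor$. The example has at most $10(k+1)^2\sqrt m\le m$ indices. Moreover $R\ge L/(128k)$ and $\kappa\le34m^{-1/(16k)}$.

Otherwise use case (II). The example has at most $Ck^2\le m$ indices, and $\varepsilon\ge e^{-Ck}$. In this case $L/K^2\le C$, and $m^{-c/K}$ is bounded below.

In both cases the number $\varepsilon$ in (7) is at least the bound claimed. Add an identity block to reach size $m$. The diagonal does not depend on the labels outside $V_0$, so the rescaling to unit diagonal is fixed in advance and may be ignored.

Consider a $K$-product procedure. Let $q_1,\dots,q_K$ be its queries, and let $q_{K+1}=q_{K+2}$ be its output. When $q_t$ is presented, choose the label vector $s^{(t)}$ on $V_t$ to be a vertex of

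$$\{s\in[-1,1]^{V_t}:\ s\perp\mathbf 1,\ q_1|_{V_t},\dots,q_t|_{V_t}\}.$$

This polytope contains $0$, and a vertex has at most $t+1\le k+1$ entries different from $\pm1$. For $j>t$, both $s^{(j-1)}$ and $s^{(j)}$ will be orthogonal to $q_t$. By (8), the answer $Dq_t$ therefore depends only on the labels already chosen. So all answers agree with the final matrix. The output is orthogonal to $s^{(k)}$, and Lemma 5 gives $\operatorname{err}>\varepsilon$.

Consider a $K$-local procedure, and take all labels equal to $\pm1$. The set $\{\alpha:\operatorname{err}(\alpha)\le\varepsilon\}$ is a continuous image of a box of right-hand sides, so it is connected. By Lemma 5, $\sum_{V_k}s_i\alpha_i$ has a constant nonzero sign on it.

Let $D'$ be obtained by negating all labels outside $V_0$. It also arises from $D$ by exchanging the positive and negative indices within each of these layers. Hence the same sum, formed with the original labels, has the opposite sign on the corresponding set for $D'$. But $D$ and $D'$ differ only in rows of $V_0\cup V_1$, which are at distance more than $K$ from $V_k$. For each value of the random numbers, the two outputs agree on $V_k$, so at least one has error above $\varepsilon$. For one of the two matrices this happens with probability at least $1/2$. ∎

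**The symmetric Sinkhorn iteration alone**

Step (C) cannot be replaced by further steps (4).

**Theorem 3.** For every admissible matrix with unit diagonal, $K\ge1$ steps (4) from $\alpha=\mathbf 1$ give $\operatorname{err}\le CL/K^{3/2}$. If $1\le K\le cL/\log(2+L)$, there is an $m\times m$ Gram matrix with unit diagonal on which they give $\operatorname{err}\ge cL/K^{3/2}$.

**Proof.** We use the following result of [7]. If $T$ is a nonexpansive self-map of a convex set of diameter $\Delta$ in a normed space, then $t$ steps (5) give $\|u-T(u)\|\le2\Delta/\sqrt{\pi t}$. By (6), the first half of the steps brings $u$ into a ball of radius $CL/K$ about $0$. Applying the result to the second half gives the upper bound.

For the lower bound we imitate a shift operator, a standard hard example for nonexpansive iterations [12]. Let $k=K+1$ and $1/\mu=\lfloor m^{1/(4k)}\rfloor$, and write $\mu=e^{-20R}$. Take layers $V_0,\dots,V_k$ of sizes $n_j=\mu^{-2(k-j)}$, with entries $1/n_{j-1}$ between $V_j$ and $V_{j-1}$. On $V_j$ put the diagonal $\lambda_j=e^{-10R-2R\sigma_j}$, with signs $\sigma_j$ to be chosen. Since $\lambda_j\ge2\mu$, this is a Gram matrix as before. Add an identity block to reach size $m$.

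The start $\mathbf 1$ for the rescaled matrix corresponds to $\log\alpha=5R+R\sigma_j$ on $V_j$. The iterates remain constant on layers. Write $y_j$ for the value of $\log\alpha$ on $V_j$. For $j\ge1$,

$$\log(D\alpha)|_{V_j}=y_{j-1}+\log\big(1+\lambda_je^{y_j-y_{j-1}}+\mu^2e^{y_{j+1}-y_{j-1}}\big),$$

where the last term is absent for $j=k$. If the differences in the exponents are at most $3R$, the logarithm on the right is at most $\tau=2e^{-5R}$. Our assumption gives $R\ge cL/K$ and $R\ge\log(2+L)$, so $(2K+1)\tau\le R/(2\sqrt K)$.

Compare with the recursion $v_j'=(v_j-v_{j-1})/2$, started at the same values. At time $t$ it is defined for $j\ge t$, and its values lie in an interval of length $2R$. Induction gives $|y_j-v_j|\le t\tau$ for $j\ge t$ and $t\le K$.

After $K$ steps, $\log r$ on $V_k$ therefore differs by at most $(2K+1)\tau$ from

$$v_k+v_{k-1}=R\,2^{-K}\sum_{l=0}^{K+1}(-1)^l\left[\binom Kl-\binom K{l-1}\right]\sigma_{k-l}.$$

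Choose the signs to make every term nonnegative. The expression then equals $2R\,2^{-K}\binom K{\lfloor K/2\rfloor}\ge R/\sqrt K$. Hence $\operatorname{err}\ge R/(2\sqrt K)\ge cL/K^{3/2}$. ∎

**Discussion and conclusion**

Fix the uniform accuracy and let $m$ grow. Solving the equations one by one, after two sweeps, costs as much as a bounded number of dense products. In the worst case the best deterministic product procedure needs $\Theta((\log m)^{1/2})$ products, and the symmetric Sinkhorn iteration needs $\Theta((\log m)^{2/3})$. The greedy rule has this advantage because it can concentrate its work on a few equations, while a simultaneous step passes information along only one layer.

The results concern equations (1), and we make no claim about the outer iteration of [1]. The examples use general nonnegative windows, and we do not know whether Bernstein windows can be as hard. The constants have not been optimized, so the separation is asymptotic. As in the recent work on packing and covering programs [13], the product model is deterministic. Randomized procedures which use products but are not local are not covered, and their complexity remains open.

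**References**

[1] Y.-S. Tsai, "Application of quantum theory to super-parametric density estimation," arXiv:0710.0436 (2007).

[2] A. W. Marshall and I. Olkin, "Scaling of matrices to achieve specified row and column sums," Numer. Math. 12 (1968), pp. 83–90.

[3] J. Altschuler, J. Weed and P. Rigollet, "Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration," arXiv:1705.09634 (2017).

[4] Z. Allen-Zhu, Y. Li, R. Oliveira and A. Wigderson, "Much faster algorithms for matrix scaling," arXiv:1704.02315 (2017).

[5] P. A. Knight, D. Ruiz and B. Uçar, "A symmetry preserving algorithm for matrix scaling," SIAM J. Matrix Anal. Appl. 35 (2014), pp. 931–955.

[6] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé and G. Peyré, "Interpolating between optimal transport and MMD using Sinkhorn divergences," AISTATS (2019).

[7] R. Cominetti, J. A. Soto and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," Israel J. Math. 199 (2014), pp. 757–772.

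[8] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," SIAM J. Optim. 27 (2017), pp. 640–660.

[9] H. Karimi, J. Nutini and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," ECML PKDD (2016).

[10] F. Kuhn, T. Moscibroda and R. Wattenhofer, "Local computation: lower and upper bounds," J. ACM 63 (2016), article 17.

[11] A. S. Nemirovsky, "Information-based complexity of linear operator equations," J. Complexity 8 (1992), pp. 153–175.

[12] J. P. Contreras and R. Cominetti, "Optimal error bounds for non-expansive fixed-point iterations in normed spaces," Math. Program. 199 (2023), pp. 343–374.

[13] J. Diakonikolas and G. Kornowski, "Nearly-tight oracle complexity of packing and covering linear programs," arXiv:2611.30805 (2026).
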